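\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\lead}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\sX}{\mathsf X}
\newcommand{\sU}{\mathsf U}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sA}{\mathsf A}
\newcommand{\blk}{\mathsf b}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Ex}{\mathsf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\uQ}{\underline Q}
\newcommand{\hQ}{\widehat Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\supp}{supp}
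\DeclareMathOperator{\dist}{dist}

\title{How Many Constraints Can Convex Q-Learning Afford?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex Q-learning replaces the Bellman inequality by $m$ sample averages,
taken against non-negative test functions along a trajectory of length $N$.
This paper identifies what the algorithm computes when $m$ grows with $N$.
Suppose that the test functions are indicators of small bins of equal
probability, and let $\tau=\lim N/(m\log m)$.
(i) The limit is the convex program of a different control problem, in which
the controller may alter each transition law by relative entropy
$-\log(1-1/\tau)$. The true problem is recovered at $\tau=\infty$. For
$\tau\le1$ the controller chooses the next state outright. Random mini-batches
in place of bins lead to a logistic Q-learning objective.
(ii) With a growing number $d$ of aggregation features, $\log m$ is replaced by
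$\log(m/d)$. A richer function class can therefore be consistent on data for
which every fixed class fails.
(iii) When $\tau=\infty$ and a fixed linear class contains the Q-function, the
error has exact order $\sqrt{m\log m/N}$, and its leading term solves a
deterministic convex program.
(iv) In an inventory model with three exact basis functions and one test
function per state, the error is $(1+o(1))/\log N$ times an explicit function.
\end{abstract}

\section{Introduction}

The linear programming approach to optimal control goes back to Manne
\cite{manne}, and its use with function approximation to \cite{ss85,dfvr}.
Convex Q-learning (CvxQ) is a model-free version. For a deterministic system
each observed transition gives a valid constraint, since the temporal
difference of the Q-function $Q^*$ vanishes along every trajectory
\cite{mm20,lmmn}. One can impose $N$ constraints after $N$ observations.

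For a Markov decision process (MDP), the temporal difference vanishes only in
conditional mean. Lu and Meyn \cite{lumeyn} therefore average it against $m$
non-negative test functions ($d_+$ in their notation), and require each average
to be non-negative. They give a central limit theorem for fixed $m$. In their
experiments the test functions are indicators of $200$ bins, with $N=10^4$.

The number $m$ has to be chosen. A finer partition brings the relaxation closer
to the Bellman inequality, but leaves fewer samples behind each constraint, and
a single unlucky constraint can move the optimizer. This raises the question
studied here: \emph{how fast may $m$ grow with $N$, and what does CvxQ learn if
it grows faster?} The contributions are as follows.

\lead{i)} For a fixed function class, Proposition~\ref{t:fixed} gives the limit
for every growth rate up to $m=N$, with no assumption that the class contains
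$Q^*$. There are three phases. If $N\gg m\log m$ the limit is the intended
convex program. At a finite multiple of $m\log m$ the limit is an optimistic
control problem with an explicit entropy budget. At and below the
coupon-collector threshold it is a deterministic control problem.

\lead{ii)} For test functions defined by random mini-batches, the limit
maximizes a logistic Q-learning objective (Proposition~\ref{t:logistic}). A
connection between the two methods is among the goals listed in \cite{lumeyn}.

\lead{iii)} With $d$ aggregation features and $m/d$ growing faster than any
power of $\log m$, consistency holds if and only if $N\gg m\log(m/d)$
(Proposition~\ref{t:growing}). This can be far fewer samples than are needed to
make all of the constraints accurate.

\lead{iv)} Exact rates are found. Proposition~\ref{t:rate} shows that a bias of
order $\sqrt{m\log m/N}$ takes the place of the central limit theorem.
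Proposition~\ref{t:inventory} shows that on an unbounded state space the rate
can be $1/\log N$, even though the partition is never refined.

\lead{Comparison with existing literature.}
Noisy constraints are known to harm approximate linear programs. Upper bounds
in terms of the largest error in a constraint appear in \cite{pz09,ptpz}. The
closest work is that of Taylor and Parr \cite{tp12}, who demonstrate the
difficulty and prove that local averaging removes it given enough data. The
bias of an estimated minimum is also central to the theory of intersection
bounds \cite{clr}. Recent work on data-driven Bellman programs concerns
boundedness \cite{mpsdl} and exactness for the empirical MDP \cite{ypjl}. To our
knowledge, no earlier work gives a necessary and sufficient growth condition,
or identifies the limit when the condition fails.

The underlying probabilistic phenomenon is the Erd\H{o}s--R\'enyi law
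\cite{er70}: extremes of averages of logarithmic length are governed by a rate
function. Versions for local empirical processes of i.i.d.\ data are due to
Deheuvels and Mason \cite{dm92}. Maumy and Varron \cite{mv} obtain a compound
Poisson version at a single point, and deduce that kernel regression can fail
to be strongly consistent. Exact constants in the consistent i.i.d.\ regime are
in \cite{em00}. Here the data form one trajectory, so the noise in one
constraint decides which constraint receives the next sample. We remove this
dependence with Meyer's time change \cite{meyer,bn88}, in the spirit of soft
local times \cite{pt15}. For contribution iii) a law for the extremes is not
enough, because errors propagate from one constraint to another. We control the
propagation by a counting argument of the kind used in bootstrap percolation.

Bellman equations with relative entropy balls are standard in robust control
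\cite{iyengar,neg} and optimistic exploration \cite{fcg}. There the ball is part
of the design. In this paper it arises from an algorithm that contains no
entropy term.

\lead{Organization:}
Section~\ref{s:programs} introduces the limiting programs, and
Section~\ref{s:algs} establishes convergence to them. Section~\ref{s:rates}
treats rates, and Section~\ref{s:inventory} the inventory model. The longer
proofs are in the Appendix.

\section{Entropic Convex Programs}
\label{s:programs}

The state space $\sX$ is a compact metric space, the input space $\sU$ is
finite, and $\sZ=\sX\times\sU$. The cost $c\colon\sZ\to\mathbb R_+$ is
continuous, the discount factor is $\gamma\in(0,1)$, and $P_z$ is the law of the
next state given $z\in\sZ$. With $\uQ(x)=\min_uQ(x,u)$, the Q-function solves
$Q^*(z)=c(z)+\gamma P_z(\uQ^*)$. The objective is
$\langle\mu,Q\rangle=\int Q\,d\mu$ for a probability measure $\mu$ on $\sZ$.

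Training uses a randomized stationary policy $\phi(u\mid x)$. The process
$Z_k=(X_k,U_k)$, $k\in\mathbb Z$, is a stationary Markov chain with kernel $K$,
marginal $\varpi$ and filtration $\{\cF_k\}$. The observations are the
transitions $Y_k=(Z_k,X_{k+1})$, $0\le k<N$. The following are assumed
everywhere except in Section~\ref{s:inventory}.

\lead{(A1)} The map $z\mapsto P_z$ is weakly continuous, and
$\{(z,x'):x'\in\supp P_z\}$ is closed. Both $\mu$ and $\varpi$ have full
support.

\lead{(A2)} The chain is uniformly ergodic. There is a constant $C_0$ such that
$K(z,\cdot)\le C_0\varpi$ and $\phi(u\mid x)\ge1/C_0$ for all $z,x,u$.

\smallskip
The conditions on the chain hold, for example, if $\sX$ is a cube, $P_z$ has a
jointly continuous positive density, and $\phi$ is bounded below.

The temporal difference of $Q$, and the conditional variance of that of $Q^*$,
are
\[
\cD^Q(z,x')=-Q(z)+c(z)+\gamma\uQ(x'),\qquad
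\sigma^2(z)=\gamma^2\,\mathrm{Var}_{P_z}(\uQ^*).
\]
We write $\|\cdot\|$ for the supremum norm, and \emph{w.h.p.}\ for ``with
probability tending to one as $N\to\infty$''.

\subsection{Test functions}

Let $m=m_N\to\infty$ with $m\le N$, and let $n=N/m$ be the mean number of
samples per constraint. Each transition receives a label
$I_k\in\{1,\dots,m\}$, and the test functions are $\zeta^i_k=\ind\{I_k=i\}$. Two
designs are considered.

\lead{(B) Bins.} For each $N$ there is a Borel partition $B_1,\dots,B_m$ of
$\sZ$, and $I_k=i$ when $Z_k\in B_i$. The largest diameter tends to zero. For
points $z_i\in B_i$ and a fixed continuous function $\rho>0$,
\[
\max_i|m\varpi(B_i)-\rho(z_i)|\to0 .
\]
Bins of equal probability have $\rho\equiv1$. In this design we set
$\nu_z=\delta_z\otimes P_z$.

\lead{(R) Random mini-batches.} The labels are i.i.d.\ uniform and independent
of the chain. In this design $\rho\equiv1$, the points $z_i$ are arbitrary, and
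$\nu_z=\nu$ is the law of $Y_0$ for every $z$.

\smallskip
Let $\nu^i$ be the law of $Y_0$ given $I_0=i$. In both designs, $\nu^i\to\nu_z$
weakly along any sequence $i=i_N$ with $z_i\to z$. For a function $g$ on
$\sZ\times\sX$, put
\[
N_i=\sum_{k=0}^{N-1}\zeta^i_k,\qquad
\hat g_i=\frac1{N_i}\sum_{k=0}^{N-1}\zeta^i_k\,g(Y_k),
\]
with $\hat g_i=+\infty$ if $N_i=0$. Under (B), every non-empty open set contains
a fraction of the points $z_i$ that stays bounded away from zero, because
$\varpi$ has full support and $\varpi(B_i)=O(1/m)$.

\subsection{An optimistic Bellman equation}

For a probability measure $\pi$, a bounded function $g$ and $0\le r<\infty$,
define
\begin{equation}
\cE_r(g;\pi)=\inf\{\pi'(g):\KL(\pi'\|\pi)\le r\}
=\sup_{t>0}\Bigl\{-\frac1t\log\pi(e^{-tg})-\frac rt\Bigr\}.
\label{e:dual}
\end{equation}
The second equality is the usual duality for relative entropy
\cite{iyengar,neg,aj}. Thus $\cE_0$ is the mean. As $r\to\infty$, $\cE_r$
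decreases to the essential infimum, which we denote $\cE_\infty$. Each $\cE_r$
is monotone and concave in $g$, and commutes with the addition of constants.

\begin{lemma}
\label{t:cont}
If $g$ is continuous, then $(z,r)\mapsto\cE_r(g;\nu_z)$ is continuous on
$\sZ\times[0,\infty]$.
\end{lemma}

\begin{proof}
Lower semicontinuity at $r<\infty$ follows from the supremum in \eqref{e:dual}.
At $r=\infty$ it follows from $\cE_r(g;\nu_z)\ge\min_{\supp\nu_z}g$, since this
minimum is lower semicontinuous in $z$ by (A1). Upper semicontinuity at $r=0$
follows from $\cE_r\le\cE_0$. For $r\in(0,\infty]$, the value $\cE_r(g;\nu_z)$ is
approached by tilted laws $\pi'\propto e^{-tg}\nu_z$ with $\KL(\pi'\|\nu_z)<r$.
For fixed $t$, the mean and relative entropy of this tilt are continuous in
$z$, which gives upper semicontinuity.
\end{proof}

For $\tau\in[0,\infty]$ define the \emph{entropy budget}
\begin{equation}
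r(z)=
\begin{cases}
-\log\Bigl(1-\dfrac1{\tau\rho(z)}\Bigr),&\tau\rho(z)>1,\\[1ex]
\infty,&\tau\rho(z)\le1 .
\end{cases}
\label{e:budget}
\end{equation}
It is continuous as a map into $[0,\infty]$, and vanishes if $\tau=\infty$. The
associated Bellman operator is
\[
T_\tau Q(z)=c(z)+\gamma\,\cE_{r(z)}(\uQ;P_z).
\]

\begin{proposition}
\label{t:bellman}
The operator $T_\tau$ has a unique fixed point $Q^*_\tau\in C(\sZ)$, with
$0\le Q^*_\tau\le Q^*_\infty=Q^*$. Every continuous $Q$ with $Q\le T_\tau Q$
satisfies $Q\le Q^*_\tau$. If $\tau<\infty$, then $Q^*_\tau(z)<Q^*(z)$ whenever
$\sigma(z)>0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{t:cont}, $T_\tau$ maps $C(\sZ)$ to itself. It is a monotone
$\gamma$-contraction with $T_\tau0\ge0$ and $T_\tau\le T_\infty$, so the first
two claims follow by iteration. If $r(z)>0$ and $\sigma(z)>0$, a small tilt of
$P_z$ lowers the mean of $\uQ^*$. Hence
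$Q^*_\tau(z)\le T_\tau Q^*(z)<Q^*(z)$.
\end{proof}

Where $\tau\rho(z)\le1$, the controller may select any next state in
$\supp P_z$. If this holds for all $z$ and each $P_z$ has full support, then
$Q^*_\tau=c+\gamma(1-\gamma)^{-1}\min c$. Its greedy policy minimizes the
one-step cost.

\section{Algorithms and Their Limits}
\label{s:algs}

For a function class $\cQ$, the algorithm of \cite{lumeyn} takes the following
form.

\lead{Convex Q-learning} Let $\hQ_N$ maximize $\langle\mu,Q\rangle$ over
\begin{equation}
\Theta_N=\Bigl\{Q\in\cQ:\ \sum_{k=0}^{N-1}\zeta^i_k\,\cD^Q(Y_k)\ge0,
\quad1\le i\le m\Bigr\}.
\label{e:cvxq}
\end{equation}

The next lemma describes the smallest of $\ell$ averages. It is proved in the
Appendix.

\begin{lemma}
\label{t:extremes}
Consider (B) or (R). Let $\ell=\ell_N\to\infty$ and
$n/\log\ell\to\tau\in[0,\infty]$. Fix $\eps>0$ and a continuous $g$, and put
$E(z)=\cE_{r(z)}(g;\nu_z)$. There is $\delta>0$ and, on an extension of the
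probability space, there are events $\Omega_N$ with $\Prob(\Omega_N)\to1$ and
independent events $L_1,\dots,L_m$, such that for all large $N$ and all $i$:
\begin{enumerate}
\item[\rm(i)]
$\Prob\bigl(\Omega_N\cap\{\hat g_i<E(z_i)-\eps\}\bigr)\le\ell^{-1-\delta}$;
\item[\rm(ii)]
$\Prob(L_i)\ge\ell^{-1+\delta}$, and $\hat g_i<E(z_i)+\eps$ on
$\Omega_N\cap L_i$.
\end{enumerate}
\end{lemma}

The form of \eqref{e:budget} has a simple explanation. A bin with $\rho n$
samples shows an empirical law at relative entropy $h$ with probability about
$e^{-\rho nh}$. It is more likely to do so with fewer samples. The most likely
number is $\rho ne^{-h}$, and the probability is then about
$e^{-\rho n(1-e^{-h})}$. This equals $1/\ell$ when $h=r$.

\subsection{A fixed function class}

Call $\cQ\subset C(\sZ)$ \emph{admissible} if it is non-empty, closed and
convex, it is invariant under addition of constants, and its closed bounded
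subsets are compact. Examples are a finite-dimensional linear space containing
the constants, and the set of all functions with a given Lipschitz bound. The
limiting constraint region is
\begin{equation}
\Theta=\{Q\in\cQ:\ \cE_{r(z)}(\cD^Q;\nu_z)\ge0\ \text{ for all }z\in\sZ\}.
\label{e:limit}
\end{equation}
Under (B) this is $\{Q\in\cQ:Q\le T_\tau Q\}$. Let $\cS$ be the set of
maximizers of $\langle\mu,Q\rangle$ over $\Theta$.

\begin{proposition}
\label{t:fixed}
Consider (B), with $\cQ$ admissible.
\begin{enumerate}
\item[\rm(i)] Suppose $N/(m\log m)\to\tau\in[0,\infty]$. Then $\cS$ is non-empty
and compact. An optimizer $\hQ_N$ exists w.h.p., and $\dist(\hQ_N,\cS)\to0$ in
probability for any choice of optimizer. In particular,
$\|\hQ_N-Q^*_\tau\|\to0$ in probability if $Q^*_\tau\in\cQ$.
\item[\rm(ii)] Suppose $Q^*\in\cQ$ and $\sigma\not\equiv0$. Then
$\|\hQ_N-Q^*\|\to0$ in probability if and only if $N/(m\log m)\to\infty$.
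\end{enumerate}
\end{proposition}

The passage from constraints to optimizers is a standard convexity argument,
which we record for repeated use.

\begin{lemma}
\label{t:argmax}
Let $\cQ$ be a closed convex subset of a normed space, whose closed bounded
subsets are compact. Let $\Theta$ and the random sets $\Theta_N$ be closed
convex subsets of $\cQ$ such that:
\begin{enumerate}
\item[\rm(C1)] each point of some dense subset of $\Theta$ lies in $\Theta_N$
w.h.p.;
\item[\rm(C2)] each point of $\cQ\setminus\Theta$ has a neighborhood that is
disjoint from $\Theta_N$ w.h.p.
\end{enumerate}
Suppose a continuous linear functional $J$ has a non-empty bounded set $\cS$ of
maximizers over $\Theta$. Then for each $\eps>0$, w.h.p.\ $J$ attains its
maximum over $\Theta_N$ and all maximizers are within $\eps$ of $\cS$.
\end{lemma}

\begin{proof}
Let $J^*=\max_\Theta J$. The set $\cN=\{Q\in\cQ:\dist(Q,\cS)=\eps\}$ is compact,
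so for some $\eta>0$ the compact set $\cN\cap\{J\ge J^*-\eta\}$ misses $\Theta$.
By (C2) and a finite cover, it misses $\Theta_N$ w.h.p. By (C1), the convex set
$\Theta_N\cap\{J\ge J^*-\eta\}$ contains w.h.p.\ a point at distance less than
$\eps$ from $\cS$. Since it misses $\cN$, it lies entirely within $\eps$ of
$\cS$. It is therefore compact, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:fixed}]
We check (C1) and (C2) for \eqref{e:cvxq} and \eqref{e:limit}, using
Lemma~\ref{t:extremes} with $\ell=m$. This step is valid for both designs.

If $Q\in\Theta$ and $b>0$, then $g=\cD^{Q-b}$ has $E\ge(1-\gamma)b$. Part (i) of
the lemma and a union bound give $Q-b\in\Theta_N$ w.h.p., which is (C1).

If $Q\notin\Theta$, take $g=\cD^Q$. By continuity of $E$, there are
$\eps,b>0$ such that $E(z_i)\le-3\eps$ for at least $bm$ indices $i$. The
probability that none of the corresponding events $L_i$ occurs is at most
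$\exp(-bm^\delta)$. Hence w.h.p.\ some $\hat g_i<-2\eps$. Since
$\|\cD^Q-\cD^{Q'}\|\le2\|Q-Q'\|$, no $Q'$ within $\eps$ of $Q$ is then feasible.
This is (C2).

The set $\Theta$ is non-empty, since it contains $Q-b$ for any $Q\in\cQ$ and
large $b$. Fix $Q^\circ\in\Theta$, and suppose that $Q_j\in\Theta$ satisfy
$\langle\mu,Q_j\rangle\ge\langle\mu,Q^\circ\rangle$ and $\|Q_j\|\to\infty$. Put
$f_j=(Q_j-Q^\circ)/\|Q_j-Q^\circ\|$. Then $Q^\circ+f_j\in\cQ$ for large $j$, so
$\{f_j\}$ has a limit point $f$ with $\|f\|=1$ and $\langle\mu,f\rangle\ge0$.
Proposition~\ref{t:bellman} gives $Q_j\le Q^*$, so $f\le0$. This contradicts the
full support of $\mu$. Hence $\cS$ is non-empty and compact, and
Lemma~\ref{t:argmax} applies. If $Q^*_\tau\in\cQ$ then $\cS=\{Q^*_\tau\}$, again
by Proposition~\ref{t:bellman}.

Sufficiency in (ii) is the case $\tau=\infty$. For necessity, pass to a
subsequence with $\tau<\infty$. Every element of $\cS$ is then at most
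$Q^*_\tau$, which is strictly below $Q^*$ at some point.
\end{proof}

\subsection{Comparison with logistic Q-learning}

Under (R), all $m$ constraints have the same expectation. For fixed $m$ their
large-sample limit is thus a single averaged Bellman inequality. A different
limit appears when the mini-batches have logarithmic size.

\begin{proposition}
\label{t:logistic}
Consider (R), with $\cQ$ admissible and $N/(m\log m)\to\tau\in(1,\infty)$. Let
$r=-\log(1-1/\tau)$. Then $\cS$ consists of the maximizers over $\cQ$ of
\begin{equation}
\Gamma(Q)=\sup_{t>0}\Bigl\{(1-\gamma)\langle\mu,Q\rangle
-\frac1t\log\Ex\bigl[e^{-t\cD^Q(Y_0)}\bigr]-\frac rt\Bigr\},
\label{e:logistic}
\end{equation}
with the additive constant fixed by $\cE_r(\cD^Q;\nu)=0$. If $\cS$ is non-empty
and bounded, then $\hQ_N$ exists w.h.p.\ and $\dist(\hQ_N,\cS)\to0$ in
probability.
\end{proposition}

\begin{proof}
The largest $b$ with $Q+b\in\Theta$ is $\cE_r(\cD^Q;\nu)/(1-\gamma)$. For this
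$b$, \eqref{e:dual} gives $(1-\gamma)\langle\mu,Q+b\rangle=\Gamma(Q)$. This
identifies $\cS$. Conditions (C1) and (C2) were verified above, so
Lemma~\ref{t:argmax} applies.
\end{proof}

Up to sign, the first two terms in \eqref{e:logistic} are the large-sample form
of the empirical logistic Bellman error of \cite{logistic}, with a hard minimum
over inputs and with $\langle\mu,Q\rangle$ as the initial-value term. The
optimization over $t$ at a fixed entropy budget is that of relative entropy
policy search \cite{reps}. Here the budget is set by the mini-batch size.

\subsection{A growing function class}

With a fixed class, one bad constraint forces $\hQ_N$ down on a set of fixed
size. A richer class can confine the damage. To quantify this, consider (B) and
group the bins into $d$ \emph{blocks} of $\ell=m/d$ bins each. Let $\cQ$ be the
$d$-dimensional space of functions constant on blocks. Assume that the largest
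block diameter tends to zero, that $\mu$ gives positive mass to each block, and
that $\log\ell/\log\log m\to\infty$.

\begin{proposition}
\label{t:growing}
In this setting the following hold.
\begin{enumerate}
\item[\rm(i)] Suppose $N/(m\log(m/d))\to\tau\in[0,\infty]$, and let $\eps>0$.
Then w.h.p.\ there is a unique optimizer, and $\hQ_N\le Q^*_\tau+\eps$
everywhere.
\item[\rm(ii)] If in addition $\tau\min\rho>1$ or $\tau\max\rho\le1$, then
$\int|\hQ_N-Q^*_\tau|\,d\varpi\to0$ in probability. For bins of equal
probability this covers every $\tau$.
\item[\rm(iii)] Suppose $\sigma\not\equiv0$. Then
$\int|\hQ_N-Q^*|\,d\varpi\to0$ in probability if and only if
$N/(m\log(m/d))\to\infty$.
\end{enumerate}
\end{proposition}

For example, let $\log\ell\sim\sqrt{\log m}$ and $n\sim(\log m)^{2/3}$. The
aggregation class is consistent. With the same data and the same test
functions, every fixed admissible class is in the deterministic phase $\tau=0$
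of Proposition~\ref{t:fixed}, even if it contains $Q^*$.

The proof is in the Appendix. The difficulty lies in (ii), because a vanishing
fraction of the blocks may contain badly wrong constraints. We set $Q$ to zero
on these blocks. This can violate constraints in bins whose sampled transitions
lead there, so further blocks must be set to zero, and so on. The proof shows
that this cascade stops after $o(d)$ blocks.

\section{Rates of Convergence}
\label{s:rates}

Consider (B) in the consistent phase, with $\cQ$ a fixed finite-dimensional
subspace of $C(\sZ)$ that contains $Q^*$ and the constants. All $m$ constraints
are then tight in expectation at $Q^*$, whereas the covariance formula of
\cite{lumeyn} is built on exactly $\dim\cQ$ tight constraints.

For $H\in\cQ$, let $H^\flat(x)$ be the minimum of $H(x,u)$ over the optimal
inputs, those with $Q^*(x,u)=\uQ^*(x)$. Consider the convex program
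\begin{equation}
\max_{H\in\cQ}\ \langle\mu,H\rangle\qquad\text{s.t.}\quad
H(z)\le-\frac{\sigma(z)}{\sqrt{\rho(z)}}+\gamma P_z(H^\flat),\quad z\in\sZ .
\label{e:tangent}
\end{equation}
This is again a Q-learning convex program. Its cost is $-\sigma/\sqrt\rho$, and
only optimal inputs are allowed.

\begin{proposition}
\label{t:rate}
Suppose $\Delta_N:=\sqrt{2m\log m/N}\to0$. The set $\cS'$ of solutions to
\eqref{e:tangent} is non-empty and compact, and
\[
\dist\Bigl(\frac{\hQ_N-Q^*}{\Delta_N},\,\cS'\Bigr)\to0
\quad\text{in probability.}
\]
For every $H\in\cS'$ and every optimal stationary policy $\phi^*$,
\begin{equation}
H(z)\le-\Ex^{\phi^*}\Bigl[\sum_{k=0}^\infty\gamma^k
\frac{\sigma(Z_k)}{\sqrt{\rho(Z_k)}}\Bigm|Z_0=z\Bigr].
\label{e:biasbound}
\end{equation}
\end{proposition}

If $\sigma\not\equiv0$, the error therefore has exact order $\Delta_N$, however
small the dimension of $\cQ$. If \eqref{e:tangent} has a unique solution, the
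scaled error has a deterministic limit.

The proof uses the extremes of the noise
\[
\xi_i=\frac1{\sqrt{2n\log m}}\sum_{k=0}^{N-1}\zeta^i_k\,\cD^{Q^*}(Y_k),
\]
which are determined in the Appendix.

\begin{lemma}
\label{t:noise}
Consider (B) with $n/\log m\to\infty$. Let $w=\sigma\sqrt\rho$ and $\eps>0$.
\begin{enumerate}
\item[\rm(i)] $\max_i|N_i/n-\rho(z_i)|\to0$ and $\max_i|\hat g_i-\nu^i(g)|\to0$
in probability, for each bounded measurable $g$.
\item[\rm(ii)] W.h.p., $|\xi_i|\le w(z_i)+\eps$ for all $i$.
\item[\rm(iii)] For each $z$ and each neighborhood of $z$, w.h.p.\ there is
$z_i$ in the neighborhood with $\xi_i\le-w(z)+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{t:rate}]
For $H\in\cQ$ and $\Delta>0$,
\[
\frac{\cD^{Q^*+\Delta H}(z,x')-\cD^{Q^*}(z,x')}{\Delta}
=-H(z)+\gamma v_\Delta(x'),\qquad
v_\Delta(x)=\min_u\Bigl\{\frac{Q^*(x,u)-\uQ^*(x)}\Delta+H(x,u)\Bigr\}.
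\]
The function $v_\Delta$ is continuous, is bounded by $\|H\|$, and increases to
$H^\flat$ as $\Delta\downarrow0$. By (A2) and dominated convergence,
$P_z(v_\Delta)\to P_z(H^\flat)$ uniformly in $z$. Thus
$R_H(z)=\gamma P_z(H^\flat)-H(z)$ is continuous.

For fixed $\Delta$ and large $N$ we have
$v_\Delta\le v_{\Delta_N}\le H^\flat$. Apply Lemma~\ref{t:noise}(i) to both
bounds and let $\Delta\downarrow0$. After division by $N_i\Delta_N$, the $i$th
constraint on $Q^*+\Delta_NH$ becomes
\[
\frac{\xi_i}{\rho(z_i)}+R_H(z_i)+o(1)\ge0 .
\]
Here $o(1)$ tends to zero in probability uniformly in $i$; part (ii) of the
lemma was used to replace $n/N_i$ by $1/\rho(z_i)$. The left side is
$2$-Lipschitz in $H$.

The constraint in \eqref{e:tangent} reads $R_H\ge w/\rho$. If it holds and
$b>0$, then $R_{H-b}\ge w/\rho+(1-\gamma)b$, and part (ii) shows that $H-b$ is
feasible w.h.p. If it fails at some $z$, part (iii) shows that a neighborhood
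of $H$ is infeasible w.h.p. Hence (C1) and (C2) hold for the rescaled regions
$(\Theta_N-Q^*)/\Delta_N$.

Any $H$ feasible for \eqref{e:tangent} satisfies \eqref{e:biasbound}, as seen by
using $H^\flat(x)\le H(x,\phi^*(x))$ and iterating. In particular $H\le0$, so
$-\langle\mu,H\rangle$ is its $L_1(\mu)$ norm. Since $\mu$ has full support and
$\cQ$ is finite-dimensional, the superlevel sets of the program are compact.
Large negative constants are feasible. Therefore $\cS'$ is non-empty and
compact, and Lemma~\ref{t:argmax} completes the proof.
\end{proof}

\section{Application to Inventory Control}
\label{s:inventory}

In the inventory experiment of \cite{lumeyn}, $N/(m\log m)\approx9.4$. For a bin
of average probability, \eqref{e:budget} gives $r\approx0.11$. This budget can
shift the mean of a standard Gaussian disturbance by $\sqrt{2r}\approx0.47$,
while the depletion rate there is $0.1$. The calculation only indicates scale,
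since that experiment lies outside our assumptions.

An unbounded state space brings a further difficulty. For every $N$, the bins at
the edge of the observed range contain very few samples. The effect can be
computed exactly in a simple model.

\lead{Preliminaries}
Fix the policy that produces whenever there is backlog, so that there is a
single input and $Q$ is a function of $x$. The backlog evolves on
$\{0,1,2,\dots\}$ as
\[
X_{k+1}=(X_k+W_{k+1})_+,\qquad X_0=0,\qquad c(x)=x .
\]
The $W_k$ are i.i.d., equal to $1$ with probability $p\in(0,\frac12)$ and to
$-1$ with probability $q=1-p$. Let $P$ be the transition matrix, and let $\mu$
be any pmf with finite mean. Let $\beta\in(0,1)$ solve
$\gamma(p\beta^2+q)=\beta$, and take
\[
\cQ=\mathrm{span}\{1,\,x,\,\beta^x\},\qquad
\zeta^x_k=\ind\{X_k=x\},\quad x\ge0 .
\]
The operator $I-\gamma P$ maps $\cQ$ into the three-dimensional space of
functions that are affine on $\{x\ge1\}$. It is injective on functions of
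linear growth, so it is a bijection between these spaces. In particular,
$Q^*=(I-\gamma P)^{-1}c$ belongs to $\cQ$.

\begin{proposition}
\label{t:inventory}
An optimizer $\hQ_N$ exists w.h.p., and for every $x$,
\[
(\log N)\bigl(Q^*(x)-\hQ_N(x)\bigr)\ \to\
\frac{2\gamma p\log(q/p)}{1-\gamma}\;
\Ex\Bigl[\sum_{k=0}^\infty\gamma^k(X_k-1)_+\Bigm|X_0=x\Bigr]
\quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Let $M=\max_{k<N}X_k$. For $x\le M$, let $\hat p_x$ be the fraction of observed
steps from $x$ that go up. We use three facts:
\begin{enumerate}
\item[(a)] $M/\log N\to1/\log(q/p)$ in probability;
\item[(b)] for each $\eta\in(0,1)$, w.h.p.\ $|\hat p_x-p|\le N^{-\eta/9}$ for all
$x\le(1-\eta)M$;
\item[(c)] $\hat p_M=0$ w.h.p.
\end{enumerate}
The number of excursions from $0$ completed by time $N$ is of order $N$. By the
gambler's ruin formula, each reaches level $x$ with probability of order
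$(p/q)^x$. This gives (a). It also shows that w.h.p.\ at least $N^{\eta/3}$
completed excursions reach level $(1-\eta/2)\log N/\log(q/p)$, and each of these
visits every lower state. The steps taken at successive visits to a state are
i.i.d. Hoeffding's inequality and a union bound over the state and the number
of visits then give (b). Finally, $\hat p_M>0$ implies $X_N=M+1$. Since
$\{X_N\}$ is tight, this gives (c).

Write $Q=Q^*+H/M$ and $G=(I-\gamma P)H$, so that $G(x)=G(1)+s(x-1)$ for $x\ge1$.
We use $(G(0),G(1),s)$ as coordinates for $H$. With
$\nabla Q(x)=Q(x+1)-Q((x-1)_+)$, the constraints are
\begin{equation}
G(x)\le\gamma M(\hat p_x-p)\,\nabla Q(x),\qquad0\le x\le M .
\label{e:queue}
\end{equation}
For $H$ in a bounded set, $\nabla Q=\nabla Q^*+O(1/M)$ uniformly in $x$. The
function $\nabla Q^*$ is bounded and tends to $2/(1-\gamma)$ as $x\to\infty$. Put
$\kappa=2\gamma p/(1-\gamma)$. We verify (C1) and (C2) for the region
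\eqref{e:queue}, with limit
\[
\Theta=\{G(0)\le0,\ \ G(1)\le0,\ \ s\le-\kappa\}.
\]

Take an interior point of $\Theta$, and choose $\eta$ with $(1-\eta)s<-\kappa$.
For $x\le(1-\eta)M$, the right side of \eqref{e:queue} is $o(1)$ by (a) and (b),
while the left side is at most $\max\{G(0),G(1)\}<0$. For larger $x$, the right
side is at least $-(\kappa+o(1))M$ because $\hat p_x\ge0$, while the left side is
at most $((1-\eta)s+o(1))M$. This proves (C1). If $G(0)>0$ or $G(1)>0$, then
\eqref{e:queue} fails w.h.p.\ at $x=0$ or $x=1$. If $s>-\kappa$, it fails w.h.p.\
at $x=M$, by (c). These failures are locally uniform in $H$, which proves (C2).

The measure $\omega=\sum_k\gamma^k\mu P^k$ is positive everywhere and has a
finite first moment, and
\[
\langle\mu,H\rangle=\omega(0)\,G(0)+\omega\{x\ge1\}\,G(1)
+s\sum_x\omega(x)(x-1)_+ .
\]
The unique maximizer over $\Theta$ is thus $G(x)=-\kappa(x-1)_+$. The result
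follows from Lemma~\ref{t:argmax}, the identity $H=\sum_k\gamma^kP^kG$, and (a).
\end{proof}

The rate is set by the largest backlog observed, from which the chain is only
ever seen to decrease. Discarding constraints repairs it. Keep only those at
$x=0,1,x_1$, where $x_1$ is fixed with
$x_1-1>\sum_x\omega(x)(x-1)_+/\omega\{x\ge1\}$. The objective is then a strictly
positive combination of the three limiting constraint functions. This property
survives small perturbations, so w.h.p.\ the optimizer is the point at which all
three sample constraints are tight. Its error is $O(N^{-1/2})$ in probability.

\section{Conclusions}

The number of constraints in CvxQ determines which control problem is solved.
With bins as test functions, a fixed function class needs many more than
$\log m$ samples per constraint, and an aggregation class of dimension $d$ needs
many more than $\log(m/d)$. With fewer samples the algorithm still has a limit,
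but it credits the controller with favorable disturbances. In the inventory
model, three constraints give a far better rate than all of them.

The results are asymptotic, and are restricted to stationary training and
indicator test functions with disjoint supports. We have not determined the
limit in Proposition~\ref{t:growing} when $\tau\min\rho\le1<\tau\max\rho$; only
the upper bound is proved in that case. Overlapping test functions, and growing
classes other than aggregation, also remain open.

\appendix
\section{Technical Proofs}

Three published results are used.

\smallskip\noindent\emph{Time change} \cite{meyer,bn88}.
Let $C_1,\dots,C_J$ be simple counting processes on a common filtration, with no
common jumps and with continuous compensators $\Lambda_j(t)\to\infty$. Then
$C_j(t)=\Pi_j(\Lambda_j(t))$, where the $\Pi_j$ are independent unit-rate Poisson
processes.

\smallskip\noindent\emph{Hoeffding's inequality for Markov chains} \cite{go02}.
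For a uniformly ergodic chain and $\eps>0$, there is $b>0$ with the following
property. For all large $N$ and every function with values in $[0,1]$, the
average over $N$ steps is within $\eps$ of the stationary mean with probability
at least $1-2e^{-bN}$.

\smallskip\noindent\emph{Freedman's inequality} \cite{freedman}.
If $S$ is a sum of martingale differences bounded by $b$, and $V$ is the sum of
their conditional variances, then
$\Prob\{|S|\ge x,\,V\le v\}\le2\exp\bigl(-x^2/(2v+2bx)\bigr)$.

\medskip
The first step compares the trajectory with independent Poisson samples. Fix a
measurable function $G$ on $\sZ\times\sX$ with values in a finite set $\sA$. Let
$N_{ia}$ be the number of $0\le k<N$ with $I_k=i$ and $G(Y_k)=a$, and let
$n_{ia}=\Ex[N_{ia}]$.

\begin{lemma}
\label{t:poisson}
Consider (B) or (R). There are constants $\kappa_N\to0$ and, on an extension of
the probability space, independent unit-rate Poisson processes $\Pi_{ia}$ such
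that w.h.p.
\begin{equation}
N^-_{ia}:=\Pi_{ia}\bigl((n_{ia}-\kappa_Nn)_+\bigr)\ \le\ N_{ia}\ \le\
\Pi_{ia}(n_{ia}+\kappa_Nn)=:N^+_{ia}\qquad\text{for all }i,a .
\label{e:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
Put $A_k=G(Y_k)$, $\chi(z,a)=\Prob\{A_k=a\mid Z_k=z\}$ and
$\cG_k=\sigma(Z_j,I_j,A_j:j\le k)$. This filtration reveals $A_k$ at time $k$,
but nothing more about $X_{k+1}$. Given $\cG_{k-1}$, the law of $Z_k$ is
$K(Z_{k-1},\cdot)$ conditioned on an event of probability
$\chi(Z_{k-1},A_{k-1})$. Hence
\[
p_k(i,a):=\Prob\{I_k=i,\,A_k=a\mid\cG_{k-1}\}
\]
is a function of $Y_{k-1}$, with mean $n_{ia}/N$. By (A2) and
$\Prob\{I_0=i\}=O(1/m)$, there is a constant $C$ such that
$m\,p_k(i,a)\le C/\chi(Z_{k-1},A_{k-1})$.

Let $e_0,e_1,\dots$ be i.i.d.\ standard exponential variables, independent of
everything else. Reveal $\cG_k$ at time $e_0+\dots+e_k$, and record an event of
type $(I_k,A_k)$ at that time. During the waiting period of length $e_k$, events
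of type $(i,a)$ have intensity $p_k(i,a)$. If $n_{ia}>0$, the compensator tends
to infinity by the ergodic theorem. The time change theorem gives
\[
N_{ia}=\Pi_{ia}(\Lambda_{ia}),\qquad\Lambda_{ia}=\sum_{k=0}^{N-1}e_k\,p_k(i,a).
\]
If $n_{ia}=0$, this identity holds with any independent $\Pi_{ia}$.

It remains to show that $\max_{i,a}|\Lambda_{ia}-n_{ia}|/n\to0$ in probability.
The ratio $\Lambda_{ia}/n$ is the average of the $N$ variables $m\,e_kp_k(i,a)$,
each with mean $n_{ia}/n$. They are dominated by
$F_k=Ce_k/\chi(Z_{k-1},A_{k-1})$, which does not depend on $N,i,a$ and has mean
at most $C|\sA|$. Fix $L$, and split each variable according to whether
$F_k\le L$. The parts with $F_k\le L$ are bounded functions of the uniformly
ergodic chain $(Z_{k-1},Z_k,e_k)$. By Hoeffding's inequality and a union bound
over $m|\sA|\le N|\sA|$ pairs, their averages converge to their means uniformly
in $i,a$. The other parts contribute a maximal deviation whose expectation is at
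most $2\Ex[F_0\ind\{F_0>L\}]$. This tends to zero as $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:extremes}]
Choose a real-valued $G$ with finite range $\sA$ and $\|G-g\|\le\eps/4$. Let
$\Omega_N$ be the event \eqref{e:sandwich}. With $y_i^\pm=E(z_i)\pm\eps/2$,
define
\[
S_i^-=\sum_{a>y_i^-}(a-y_i^-)N^-_{ia}+\sum_{a\le y_i^-}(a-y_i^-)N^+_{ia},
\qquad
S_i^+=\sum_{a>y_i^+}(a-y_i^+)N^+_{ia}+\sum_{a\le y_i^+}(a-y_i^+)N^-_{ia}.
\]
On $\Omega_N$, the inequality $\hat g_i<E(z_i)-\eps$ implies $S_i^-<0$. The events
$L_i=\{S_i^+<0\}$ are independent. On $\Omega_N\cap L_i$ we have $N_i\ge1$ and
$\hat g_i<E(z_i)+\eps$.

Let $u_i$ denote the probability in (i). We must prove that
\[
\limsup_N\max_i\frac{\log u_i}{\log\ell}<-1
<\liminf_N\min_i\frac{\log\Prob(L_i)}{\log\ell}.
\]
For either inequality, take a subsequence of $N$ and indices $i=i_N$ along which
the limit is attained. Passing to a further subsequence, assume that $z_i\to z$,
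that $n$ converges in $[1,\infty]$, and that the law of $G$ under $\nu^i$
converges to a pmf $\pi$ on $\sA$. Write $\rho=\rho(z)$, $r=r(z)$ and
$y^\pm=E(z)\pm\eps/2$. By Lemma~\ref{t:cont}, $y_i^\pm\to y^\pm$.

Each of $S_i^\pm$ involves one Poisson variable for each $a$. These are
independent, with means $n(\rho\pi(a)+o(1))$. Since $\nu^i\to\nu_z$ weakly,
$\sum_a\pi(a)e^{-ta}$ is within a factor $e^{t\eps/4}$ of $\nu_z(e^{-tg})$ for
each $t>0$. By \eqref{e:dual}, and its limit if $r=\infty$,
\begin{equation}
y^-<\cE_r(\mathrm{id};\pi)<y^+ ,
\label{e:between}
\end{equation}
where $\mathrm{id}(a)=a$.

\emph{Proof of (i).} Suppose $r=\infty$. Almost surely
$g(Y_k)\ge\cE_\infty(g;\nu_{Z_k})$. By Lemma~\ref{t:cont}, the right side is
$E(z_i)+o(1)$ uniformly over the samples with label $i$. So $u_i=0$ for large
$N$.

Suppose $r<\infty$. By \eqref{e:dual} and \eqref{e:between}, there is $t>0$ with
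$b:=\sum_a\pi(a)e^{-t(a-y^-)}<e^{-r}$. Then
\[
u_i\le\Ex\bigl[e^{-tS_i^-}\bigr]=\exp\bigl(-n[\rho(1-b)+o(1)]\bigr).
\]
Since $\rho(1-b)>\rho(1-e^{-r})=1/\tau$, the first inequality follows. This
includes the case $\tau=\infty$.

\emph{Proof of (ii).} If $r=0$, then $n\to\infty$ and $\pi$ has mean below $y^+$.
So $\Prob(L_i)\to1$ by the law of large numbers.

If $r>0$, then \eqref{e:between} provides a pmf $\pi'$ with mean below $y^+$ and
$h:=\KL(\pi'\|\pi)<r$. Strict inequality is obtained by mixing with $\pi$ if
necessary. Suppose $n\to\infty$, and put $x_a=\rho e^{-h}\pi'(a)$. For large $N$,
$L_i$ occurs if the Poisson variables in $S_i^+$ take the values
$\lfloor nx_a\rfloor$. By Stirling's formula,
\[
\limsup\Bigl(-\frac1n\log\Prob(L_i)\Bigr)
\le\sum_a\Bigl[x_a\log\frac{x_a}{\rho\pi(a)}-x_a+\rho\pi(a)\Bigr]
=\rho(1-e^{-h}).
\]
By \eqref{e:budget}, $h<r$ implies $\tau\rho(1-e^{-h})<1$, as required.

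Finally, suppose $n$ has a finite limit. Choose $a<y^+$ with $\pi(a)>0$. The
probability that the variable indexed by $a$ equals one and all others vanish is
bounded away from zero. Hence so is $\Prob(L_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:growing}]
Fix $\eps>0$. Apply Lemma~\ref{t:extremes} with $\ell=m/d$ and
$g(z,x')=c(z)+\gamma\uQ^*_\tau(x')$, for which $E=Q^*_\tau$. Take $N$ so large
that $Q^*_\tau$ oscillates by at most $\eps$ on each block. The constraint for a
non-empty bin in block $\blk$ says that $Q(\blk)$ is at most the average of
$c(Z_k)+\gamma\uQ(X_{k+1})$ over that bin.

\emph{Step 1: upper bound.} The probability that some block contains no bin for
which $L_i$ occurs is at most $d\exp(-\ell^\delta)$. This tends to zero because
$\log\ell/\log\log m\to\infty$. So w.h.p.\ every block has a bin with
$\hat g_i<Q^*_\tau(z_i)+\eps$. On this event, let $Q$ be feasible and put
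$M=\sup(Q-Q^*_\tau)$. The constraints of these bins give $M\le2\eps+\gamma M$,
and hence
\[
Q\le Q^*_\tau+2\eps/(1-\gamma).
\]
The feasible set contains $0$, and is closed, bounded above, and stable under
pointwise maxima. It therefore has a greatest element, which is the unique
optimizer. This proves (i).

\emph{Step 2: a family of candidates.} Let $\lambda=3\eps/(1-\gamma)$ and
$\bar Q=\|Q^*\|+1$. For a set $\cL$ of blocks, define
\[
Q^\cL(\blk)=0\quad(\blk\in\cL),\qquad
Q^\cL(\blk)=\bigl(\sup\nolimits_\blk Q^*_\tau-\lambda\bigr)_+\quad(\blk\notin\cL).
\]
Let $\sX(\cL)$ be the set of $x$ such that $(x,u)$ lies in a block of $\cL$ for
some $u$. Then
\[
\uQ^\cL\ge\uQ^*_\tau-\lambda-\bar Q\,\ind_{\sX(\cL)} .
\]
All constraints hold in blocks where $Q^\cL=0$, since $c\ge0$ and $Q^\cL\ge0$.
For a non-empty bin $i$ in any other block $\blk$, let $f_i$ be the fraction of
its transitions that land in $\sX(\cL)$. Its constraint holds if
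\begin{equation}
\hat g_i\ge Q^*_\tau(z_i)-\eps\qquad\text{and}\qquad f_i\le\eps/\bar Q .
\label{e:good}
\end{equation}
Indeed, the bin average of $c+\gamma\uQ^\cL$ is then at least
$Q^*_\tau(z_i)-2\eps-\gamma\lambda\ge\sup_\blk Q^*_\tau-\lambda$.

If $Q^\cL$ is feasible then $\hQ_N\ge Q^\cL$, and each block has $\varpi$-measure
$O(1/d)$. To prove (ii), it thus suffices to find a random $\cL$ with $Q^\cL$
feasible and $|\cL|/d\to0$ in probability. If $\tau\max\rho\le1$, then
$g(Y_k)\ge Q^*_\tau(Z_k)$ almost surely, and $\cL=\emptyset$ works. From now on
assume $\tau\rho_0>1$, where $\rho_0=\min\rho$. In particular $n\to\infty$, and
$\log\ell\le\rho_0n$ for large $N$.

\emph{Step 3: construction of $\cL$.} Choose $b\in(0,\rho_0)$ so small that
$\rho_0-b\log(e\rho_0/b)>1/\tau$. Lemma~\ref{t:poisson} with constant $G$, the
Poisson lower tail bound and Markov's inequality show that the number of bins
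with $N_i<bn$ is $o(m/\ell)=o(d)$ in probability. By Lemma~\ref{t:extremes}(i),
the same holds for the number of bins with $\hat g_i<Q^*_\tau(z_i)-\eps$.

Initialize $\cL$ with the blocks containing a bin of either kind, and set
$\kappa=b\eps/\bar Q$. As long as some block outside $\cL$ has a bin from which
at least $\kappa n$ transitions land in $\sX(\cL)$, add one such block to $\cL$.
At termination, \eqref{e:good} holds for every bin outside the blocks of $\cL$.
So $Q^\cL$ is feasible.

\emph{Step 4: few blocks are added.} Fix a small $\alpha>0$ and put
$s=\lceil\alpha d\rceil$. The measure $\varpi$ has no atoms by (B), and the blocks
shrink, so $d\to\infty$. Hence $s\le2\alpha d$ for large $N$.

W.h.p.\ the initial set has at most $s$ blocks. Suppose this holds and at least
$s$ blocks are added. Consider the moment of the $s$th addition. There is then a
set $\cL'$ of at most $2s$ blocks, and a union $B$ of $s$ bins from distinct
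blocks, such that
\begin{equation}
\sum_{k=0}^{N-1}W_k\ge\kappa ns,\qquad
W_k:=\ind\{Z_k\in B,\ X_{k+1}\in\sX(\cL')\}.
\label{e:cascade}
\end{equation}
The number of possible pairs $(\cL',B)$ is at most $4^d\ell^s$. For fixed $\alpha$
and large $N$, this is at most $e^{2\rho_0ns}$.

Fix one such pair. By the two bounds in (A2),
\[
\Prob\{Z_k\in B\mid\cF_{k-1}\}\le C_0\varpi(B),\qquad
\Prob\{X_{k+1}\in\sX(\cL')\mid\cF_k\}\le C_0^2\sum_{\blk\in\cL'}\varpi(\blk).
\]
So $\Ex[W_k\mid\cF_{k-1}]\le C_1\alpha s/m$, with $C_1$ independent of $\alpha$ and
$N$. The variable $W_{k-2}$ is $\cF_{k-1}$-measurable. The sums over even and
over odd $k$ are therefore each stochastically dominated by a binomial variable
with mean $C_1\alpha ns$. For small $\alpha$, the Chernoff bound shows that
\eqref{e:cascade} has probability at most $2(2eC_1\alpha/\kappa)^{\kappa ns/2}$.
The probability that it holds for some pair is at most
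\[
2\exp\Bigl(ns\Bigl[2\rho_0-\frac\kappa2\log\frac\kappa{2eC_1\alpha}\Bigr]\Bigr).
\]
This tends to zero for every sufficiently small $\alpha$. Thus
$|\cL|\le2s\le4\alpha d$ w.h.p., which proves (ii).

Sufficiency in (iii) is (ii) with $\tau=\infty$. For necessity, pass to a
subsequence with $\tau<\infty$ and apply (i). By Proposition~\ref{t:bellman},
continuity and the full support of $\varpi$, we have
$\int(Q^*-Q^*_\tau)\,d\varpi>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:noise}]
(i) Since $n/\log m\to\infty$, Lemma~\ref{t:poisson} and the Poisson tail bounds
give $\max_{i,a}|N_{ia}-n_{ia}|/n\to0$ in probability. This proves the claim for
$N_i$, and for functions $g$ with finite range. The general case follows by
uniform approximation.

(ii) The sum $S_i=\sum_k\zeta^i_k\cD^{Q^*}(Y_k)$ has bounded martingale
differences, with total conditional variance $V_i=\sum_k\zeta^i_k\sigma^2(Z_k)$.
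By (i) and continuity of $\sigma$,
\begin{equation}
\max_i|V_i/n-w(z_i)^2|\to0\quad\text{in probability.}
\label{e:variance}
\end{equation}
Apply Freedman's inequality with $x=(w(z_i)+\eps)\sqrt{2n\log m}$ and
$v=n(w(z_i)+\eps/2)^2$. Since $x=o(v)$ uniformly in $i$, the bound is
$O(m^{-1-\delta})$ for some $\delta>0$. A union bound completes the proof.

(iii) If $w(z)=0$, the claim follows from (ii) and continuity of $w$. Otherwise
we use the truncated second moment method. Fix $\eta\in(0,\frac12)$, and put
$\delta=\eta^2/4$ and $v=(1-\delta/3)\,n\,w(z)^2$. Let $\cI$ be the set of $i$ with
$z_i$ in the given neighborhood. By \eqref{e:variance}, after shrinking the
neighborhood we have w.h.p.\ $V_i\in[v,(1+\delta)v]$ for all $i\in\cI$. The ratio
$|\cI|/m$ is bounded away from zero.

Modify each $S_i$, $i\in\cI$, as follows. Stop it just before its accumulated
conditional variance would exceed $(1+\delta)v$. After time $N$, for one index at
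a time, add independent symmetric $\pm1$ steps until the accumulated variance is
at least $v$. For large $N$, the resulting sums $\tilde S_i$ always have total
conditional variance $\tilde V_i\in[v,(1+\delta)v]$. W.h.p.\ $\tilde S_i=S_i$ for
all $i\in\cI$.

Let $\Psi_i(t)$ be the sum of the conditional log moment generating functions of
the increments of $-\tilde S_i$, and put
$M_i(t)=\exp(-t\tilde S_i-\Psi_i(t))$. Because the increments are bounded,
$\Psi_i(t)=(1+O(t))\,t^2\tilde V_i/2$ as $t\to0$, with a deterministic constant.
At each time at most one of the sums moves, and its index is known in advance.
Therefore both $M_i(t)$ and $M_i(t)M_j(t)$, $i\ne j$, are terminal values of
martingales started at one:
\begin{equation}
\Ex[M_i(t)]=1,\qquad\Ex[M_i(t)M_j(t)]=1\quad(i\ne j).
\label{e:orth}
\end{equation}

Take $t=(1-2\eta)\sqrt{2\log m/v}$, so that $t\to0$ and $t^2v\to\infty$. Let
$O_i=\{|\tilde S_i+tv|\le\eta tv\}$. For $u=\pm\eta$, \eqref{e:orth} at the
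parameter $(1+u)t$ gives
\begin{align*}
\Ex\bigl[M_i(t)\,e^{ut(-\tilde S_i-(1+u)tv)}\bigr]
&\le\exp\Bigl(t^2v\bigl[\tfrac12(1+\delta)(1+u)^2-\tfrac12-u(1+u)+o(1)\bigr]\Bigr)\\
&=\exp\Bigl(\tfrac12t^2v\bigl[\delta(1+u)^2-\eta^2+o(1)\bigr]\Bigr)\ \to\ 0 .
\end{align*}
Outside $O_i$, the exponential factor on the left exceeds one for one of the two
values of $u$. Hence $\Ex[M_i(t)\ind_{O_i}]\to1$ uniformly in $i\in\cI$. On $O_i$,
\[
M_i(t)\le\exp\bigl(t^2v[\tfrac12+\eta+o(1)]\bigr)
=m^{(1-2\eta)^2(1+2\eta)+o(1)}=o(m).
\]
Together with \eqref{e:orth}, these bounds show that
$\bar M=|\cI|^{-1}\sum_{i\in\cI}M_i(t)\ind_{O_i}$ satisfies $\Ex[\bar M]\to1$ and
$\Ex[\bar M^2]\le1+o(1)$. So $\bar M>0$ w.h.p., which means that some $O_i$
occurs. Consequently, w.h.p.\ there is $i\in\cI$ with
\[
\xi_i\le-(1-\eta)(1-2\eta)\sqrt{1-\delta/3}\;w(z).
\]
Taking $\eta$ small proves (iii).
\end{proof}

\end{document}
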